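# Multiplier rules without second-order qualification conditions for multiobjective bilevel problems with weakly convex lower-level data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic bilevel problems with several objectives at both levels. The upper-level data are locally Lipschitz. The lower-level data are convex in the lower-level variable and jointly weakly convex, so they are maxima of compact families of smooth functions. In terms of these families, we prove a pointbased Fritz John (FJ) rule at a suitably chosen lower-level multiplier. Its nontriviality condition involves only the upper-level multipliers and the adjoint vector. The only qualification is the Mangasarian–Fromovitz condition for the lower-level constraints, taken jointly in both variables. No second-order qualification, nondegeneracy or calmness condition is needed. A Karush–Kuhn–Tucker (KKT) rule holds if the lower level has a Slater point and strongly convex objectives, and the upper-level constraints are $C^{1,1}$ and satisfy the Mangasarian–Fromovitz condition. For finite maxima of $C^2$ functions, each nondegenerate on its own, we obtain the FJ system of Chuong (2020), with convexified upper-level subdifferentials, in this normalization and without its second-order qualification condition. An example shows that the same system cannot be so normalized for general weakly convex data.

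**Keywords** Optimality condition · Multiobjective bilevel optimization · Weakly convex function · Second-order subdifferential · Fixed point theorem

**Mathematics Subject Classifications** 49J52 · 49K99 · 90C29 · 90C46

## 1 Introduction

In a *bilevel optimization problem*, a leader chooses a variable $x$, and a follower responds with a solution $y$ of a second problem that depends on $x$. When both have several criteria, one speaks of a *multiobjective bilevel optimization problem*, and the follower's responses form a Pareto set.

Multiplier rules for bilevel problems usually rest on regularity conditions for the system that describes these responses. We recall some of the closest results. Ye and Zhu (2003) treat multiobjective problems with variational inequality constraints, and reach KKT conditions under calmness or the absence of abnormal multipliers. Lafhim and Zemkoho (2023) allow a vector-valued lower level and impose a calmness-type condition on a value function reformulation. Gfrerer and Ye (2020) obtain conditions sharper than M-stationarity when the lower-level multiplier is not unique. Their lower-level constraints are smooth, independent of $x$ and 2-nondegenerate, and further constraint qualifications are assumed. For a nonsmooth scalar lower level, Dempe and Zemkoho (2014) use partial second-order subdifferentials under a second-order qualification condition. Solla and Royset (2026) differentiate the solution map of a polyhedral composite lower level under a condition that makes its multiplier unique. The qualification-free conditions of Mehlitz (2020) are sequential rather than pointbased.

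We consider the problem studied by Chuong (2020):

$$V\text{-}\min_{x,y}\{(F_1(x,y),\dots,F_p(x,y))\mid y\in S(x),\ G_k(x)\le 0,\ k=1,\dots,l\},\tag{P}$$

where $S(x)$ is the set of weak Pareto solutions of

$$V\text{-}\min_{y}\{(f_1(x,y),\dots,f_q(x,y))\mid g_t(x,y)\le 0,\ t=1,\dots,r\}.\tag{P$_x$}$$

Here $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, all functions are locally Lipschitz, and $f_j(x,\cdot)$ and $g_t(x,\cdot)$ are convex. The feasible sets of the two problems are denoted by $C$ and $C_x$.

**Definition 1.1** (i) We write $y\in S^+(x)$ if $y$ minimizes $\sum_j\alpha_jf_j(x,\cdot)$ over $C_x$ for some $\alpha_1,\dots,\alpha_q>0$.

(ii) A point $\bar z\in C$ is a *local weak Pareto solution* of (P), written $\bar z\in locS(P)$, if some neighborhood of $\bar z$ contains no $z\in C$ with $F_i(z)<F_i(\bar z)$ for all $i$. We write $\bar z\in locS^+(P)$ if some neighborhood contains no such $z$ with $y\in S^+(x)$.

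Clearly $locS(P)\subset locS^+(P)$. Points of $S^+(x)$ are properly efficient (Geoffrion 1968). Hence $locS^+(P)$ also contains the local solutions of the variants of (P) in which the follower uses Pareto or proper Pareto solutions.

The main result of Chuong (2020, Theorem 4.3) concerns the relaxation (RP), in which $y\in S(x)$ is replaced by the KKT system of (P$_x$), with weights $\alpha$ of norm one and multipliers $\lambda$. Let $(\bar z,\alpha,\lambda)$ be a local weak Pareto solution of (RP), and consider subgradients satisfying

$$v^j\in\partial_yf_j(\bar z),\qquad u^t\in\partial_yg_t(\bar z),\qquad \sum_j\alpha_jv^j+\sum_t\lambda_tu^t=0.\tag{1.1}$$

For all of them, the theorem assumes the second-order qualification condition

$$\Big[\xi_j\in\partial^2_yf_j(\bar z,v^j)(0),\ \ \zeta_t\in\partial^2_yg_t(\bar z,u^t)(0),\ \ \sum_j\xi_j+\sum_t\zeta_t=0\Big]\ \Rightarrow\ \text{all }\xi_j,\zeta_t\text{ vanish}.\tag{1.2}$$

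It yields subgradients as in (1.1), a vector $\omega$ with $\|\omega\|\le1$, and nonnegative multipliers $(\nu,\eta,\beta,\gamma)\ne0$ such that

$$\begin{aligned}0\in{}&\sum_i\nu_i\partial F_i(\bar z)+\sum_k\eta_k\big(\partial G_k(\bar x)\times\{0\}\big)+\sum_t\beta_t\big(\partial g_t(\bar z)\cup\partial(-g_t)(\bar z)\big)\\&+\gamma\sum_j\partial^2_yf_j(\bar z,v^j)(\alpha_j\omega)+\gamma\sum_t\partial^2_yg_t(\bar z,u^t)(\lambda_t\omega),\end{aligned}\tag{1.3}$$

together with complementarity and M-type sign conditions, numbered (4.9)–(4.13) there.

This conclusion holds at every feasible point of (RP): take $\gamma=1$ and let $\nu,\eta,\beta,\omega$ vanish. The natural repair is to set $\gamma=1$ and require $(\nu,\eta,\beta,\omega)\neq0$. Two difficulties remain. Condition (1.2) can fail as soon as two lower-level functions have a common kink. Moreover, a linear dependence among the active constraint gradients still gives a trivial solution, in which only $\beta$ is nonzero.

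We remove both difficulties for weakly convex lower-level data. This class contains all jointly convex functions, all compositions of finite convex functions with $C^{1,1}$ maps, and all maxima of compact families of $C^2$ functions.

- Theorem 4.1 is an FJ rule with $(\nu,\eta,\omega)\neq0$, in which $-\omega$ is a critical direction of the lower-level problem. It does not use (1.2). Its only qualification is the Mangasarian–Fromovitz condition for $g$ jointly in $(x,y)$, which is weaker than the Slater condition and cannot be omitted.
- Corollary 4.4 turns this rule into (1.3), with $\gamma=1$ and stronger sign conditions, when each lower-level function is a nondegenerate finite maximum of $C^2$ functions.
- Theorem 4.6 gives $\nu\ne0$ when the lower level satisfies the Slater condition and either strong convexity or a second-order sufficient condition. There the upper-level constraints are $C^{1,1}$ and satisfy the Mangasarian–Fromovitz condition.

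Besides weak convexity, these results have three restrictions. The upper-level subdifferentials are convexified. The weights $\alpha$ can be prescribed, but the remaining lower-level multipliers are chosen by the theorem, which is unavoidable by Example 4.3. Finally, the general rule uses representations of the data as maxima, and its strength depends on them. Example 4.5 shows that the second-order subdifferentials in (1.3) cannot be used instead.

Our proof uses no coderivative calculus. If no multipliers exist, a fixed point argument produces a better feasible point together with its lower-level multiplier. Deriving multiplier rules from fixed point theorems is a classical idea; see Halkin (1974). For smooth data, our sign condition is one of those between strong and M-stationarity that Harder (2021) obtained for complementarity-constrained programs under a Guignard-type qualification.

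Section 2 collects auxiliary facts. Section 3 proves an existence theorem for lower-level solutions. Section 4 derives the optimality conditions.

## 2 Preliminaries and auxiliary results

We follow Mordukhovich (2006) and Rockafellar and Wets (1998). The symbols co, cone and $T^\circ$ denote the convex hull, the convex conic hull and the polar of a cone $T$. The limiting subdifferential is $\partial$, and $\partial_y h(x,y)$ is the subdifferential of $h(x,\cdot)$ at $y$. We write $\xi\in\partial_y^2h(\bar z,v)(\omega)$ if $(\xi,-\omega)$ is a limiting normal to $\operatorname{gph}\partial_yh$ at $(\bar z,v)$.

For a locally Lipschitz function $\varphi$, the Clarke subdifferential $\partial^c\varphi(\bar z)=\operatorname{co}\partial\varphi(\bar z)$ is nonempty and compact. Its support function $\varphi^\circ(\bar z;\cdot)$ is Clarke's directional derivative, and

$$\varphi(\bar z+w)\le\varphi(\bar z)+\varphi^\circ(\bar z;w)+o(\|w\|).\tag{2.1}$$

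A function $h$ is *weakly convex near* $\bar z$ if $h+\kappa\|\cdot\|^2$ is convex near $\bar z$ for some $\kappa\ge0$. For a closed ball $U$ centered at $\bar z$, let $\mathcal X$ be the Banach space of $C^{1,1}$ functions on $U$, with norm $\|a\|:=|a(\bar z)|+\|\nabla a(\bar z)\|+\operatorname{Lip}(\nabla a)$. Then

$$|a(z)-a(\bar z)-\langle\nabla a(\bar z),z-\bar z\rangle|\le\|a\|\,\|z-\bar z\|^2,\qquad z\in U.\tag{2.2}$$

**Definition 2.1** A nonempty compact set $\mathcal E\subset\mathcal X$ is a *generating family* of $h$ if $h-h(\bar z)=\max_{a\in\mathcal E}a$ on $U$. A member $a$ is *active* if $a(\bar z)=0$. The family is *nondegenerate* if it consists of finitely many active $C^2$ functions and $a\mapsto\nabla_ya(\bar z)$ is injective on $\operatorname{co}\mathcal E$.

A maximum of finitely many $C^2$ functions whose active $y$-gradients are affinely independent has a nondegenerate family. So does $\phi+\|\Phi\|_1$, if $\phi,\Phi$ are $C^2$ and $\nabla_y\Phi(\bar z)$ is surjective.

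**Lemma 2.2** (cf. Rockafellar and Wets 1998, Theorems 10.31 and 10.33) *A real-valued function $h$ has a generating family on some ball $U$ if and only if it is weakly convex near $\bar z$. In this case, for $z\in\operatorname{int}U$,*

$$h'(z;w)=\max_{a\in\mathcal E(z)}\langle\nabla a(z),w\rangle,\qquad\partial_yh(z)=\operatorname{co}\{\nabla_ya(z)\mid a\in\mathcal E(z)\},$$

*where $\mathcal E(z)$ is the set of members attaining the maximum at $z$.*

*Proof* If $h+\kappa\|\cdot\|^2$ is convex on a neighborhood of $U$, take the functions
$$h(z')-h(\bar z)+\langle v,\cdot-z'\rangle-\kappa\|\cdot-z'\|^2,\qquad z'\in U,\ v\in\partial h(z').$$
Conversely, with $\kappa:=\max_{\mathcal E}\|a\|$, every $a+\kappa\|\cdot\|^2$ is convex. The two formulas are Danskin's rule, which is the first theorem cited. □

**Lemma 2.3** (Rudin 1991, Theorems 3.20 and 3.28) *The closed convex hull of a compact subset $\mathcal E$ of a Banach space is compact. It consists of the barycenters of the Borel probability measures on $\mathcal E$.*

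**Lemma 2.4** (Glicksberg 1952) *A multifunction from a nonempty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are nonempty and convex.*

The next lemma is a form of the second-order chain rule of Mordukhovich and Rockafellar (2012). We include a direct proof.

**Lemma 2.5** *Let $\mathcal E$ be a nondegenerate generating family of $h$, let $\omega\in\mathbb R^m$, and put $\rho(a):=\langle\nabla_ya(\bar z),\omega\rangle$. Suppose that $\rho\ge0$ on $\mathcal E$, and let $a^0\in\operatorname{co}\mathcal E$ satisfy $\rho(a^0)=0$. If $\sum_{a\in\mathcal E}\beta_a=0$ and $\beta_a\rho(a)\ge0$ for all $a\in\mathcal E$, then*

$$\xi:=\nabla\langle\omega,\nabla_ya^0\rangle(\bar z)+\sum_{a\in\mathcal E}\beta_a\nabla a(\bar z)\in\partial_y^2h(\bar z,\nabla_ya^0(\bar z))(\omega).$$

*Proof* Put $\mathcal E':=\{a\in\mathcal E\mid\rho(a)=0\}$, so that $a^0\in\operatorname{co}\mathcal E'$. By a passage to the limit, we may assume that $a^0$ is a convex combination of all members of $\mathcal E'$ with positive coefficients. Put $v^0:=\nabla_ya^0(\bar z)$, and let $(z,v)\to(\bar z,v^0)$ in $\operatorname{gph}\partial_yh$.

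By Lemma 2.2, $v=\nabla_ya'(z)$ for some $a'$ in the face of $\operatorname{co}\mathcal E$ on which $a\mapsto a(z)$ is maximal. Injectivity gives $a'\to a^0$. There are finitely many faces, so this face eventually contains $a^0$, and hence all of $\mathcal E'$. The conditions on $\beta$ now give $\sum_a\beta_aa(z)\le0$, so that
$$\Big\langle\sum_a\beta_a\nabla a(\bar z),z-\bar z\Big\rangle\le o(\|z-\bar z\|).$$
Also,
$$\langle\omega,v-v^0\rangle=\rho(a')+\langle\omega,\nabla_ya'(z)-\nabla_ya'(\bar z)\rangle\ge\big\langle\nabla\langle\omega,\nabla_ya^0\rangle(\bar z),z-\bar z\big\rangle-o(\|z-\bar z\|).$$
Thus $(\xi,-\omega)$ is a regular normal to the graph at $(\bar z,v^0)$. □

## 3 Solutions of the lower-level multiobjective problem

From now on, $\bar z=(\bar x,\bar y)\in C$ is fixed, and we assume:

**(H)** The functions $f_j$ and $g_t$ are weakly convex near $\bar z$.

Constraints with $g_t(\bar z)<0$ hold near $\bar z$ and will receive zero multipliers. We delete them, so that $g_t(\bar z)=0$ for all $t$. Write $(h_1,\dots,h_{q+r}):=(f_1,\dots,f_q,g_1,\dots,g_r)$, and fix any generating families $\mathcal E_j$ of $h_j$ on a common ball $U$.

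**Definition 3.1** The *joint constraint qualification* (JCQ) holds if some $\hat z\in\mathbb R^{n+m}$ satisfies $g_t'(\bar z;\hat z)<0$ for all $t$. The *Slater constraint qualification* (SCQ) holds if some $\hat y$ satisfies $g_t(\bar x,\hat y)<0$ for all $t$.

By convexity, (SCQ) implies (JCQ) with $\hat z=(0,\hat y-\bar y)$. The constraint $y^2-x\le0$ at the origin shows that the converse fails.

We denote elements of $\mathbb R^q\times\mathbb R^r\times\mathcal X$ by $\pi=(\alpha,\lambda,\ell)$ and call the entries of $(\alpha,\lambda)$ the *weights* of $\pi$. Indices and primes on $\pi$ carry over to its components. With $e_j$ the unit vectors of $\mathbb R^{q+r}$, put

$$\mathcal G_j:=\{e_j\}\times\mathcal E_j,\qquad\mathcal G:=\bigcup_{j=1}^{q+r}\mathcal G_j,\qquad\mathcal G_0:=\{\pi\in\mathcal G\mid\ell(\bar z)=0\},$$

$$\mathcal D:=\Big\{\sum_{j=1}^{q+r}c_j(e_j,a_j)\ \Big|\ c_j\ge0,\ a_j\in\operatorname{cl}\operatorname{co}\mathcal E_j\Big\}.$$

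The set $\mathcal D$ is a convex cone, and $\ell(\bar z)\le0$ on it. By Lemma 2.3, each $\pi\in\mathcal D$ is the integral of the identity with respect to a finite positive measure on $\mathcal G$. We call it a *representing measure*. Its mass on $\mathcal G_j$ is the $j$th weight of $\pi$.

The set of *lower-level Lagrangians* at $\bar z$ is

$$\mathcal L:=\{\pi\in\mathcal D\mid\ell(\bar z)=0,\ \nabla_y\ell(\bar z)=0\}.$$

Their representing measures are concentrated on $\mathcal G_0$. By Lemma 2.2, their weights are exactly the $(\alpha,\lambda)\ge0$ for which (1.1) is solvable. Since $\bar y\in S(\bar x)$ minimizes the convex function $\max_j\,(h_j(\bar x,\cdot)-h_j(\bar z))$, some element of $\mathcal L$ has nonzero weights. Under (SCQ), every such element has $\alpha\ne0$.

Put $A\pi:=(\nabla\ell(\bar z),\alpha)\in\mathbb R^{n+m+q}$, and $\hat\omega:=(0_n,\omega,0_q)$ for $\omega\in\mathbb R^m$. The adjoint vector will belong to the closed convex cone

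$$W:=\{\omega\mid\langle A\pi,\hat\omega\rangle\ge0\ \ \forall\pi\in\mathcal G_0\}=\{\omega\mid h_j'(\bar z;(0,-\omega))\le0\ \ \forall j\},$$

which is the negative of the critical cone of (P$_{\bar x}$). For $\omega\in W$, define

$$\begin{aligned}V(\omega)&:=\bigcap_{\varepsilon>0}\operatorname{span}\{A\pi\mid\pi\in\mathcal G,\ \ell(\bar z)>-\varepsilon,\ \langle A\pi,\hat\omega\rangle<\varepsilon\},\\K(\omega)&:=\operatorname{cone}A\mathcal G_0+\{\xi\in V(\omega)\mid\langle\xi,\hat\omega\rangle\ge0\},\\\Xi(\omega)&:=\{\xi\in\mathbb R^{n+m}\mid(\xi,0_q)\in K(\omega)\}.\end{aligned}$$

The subspaces in the first line are nested, so they equal $V(\omega)$ for all small $\varepsilon$. The definitions give

$$\langle\xi,(0,\omega)\rangle\ge0\quad\text{for all }\xi\in\Xi(\omega).\tag{3.1}$$

**Remark 3.2** Suppose the families are finite. After shrinking $U$, we may discard their inactive members. Then $\Xi(\omega)$ consists of the vectors

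$$\sum_{j=1}^{q+r}\sum_{a\in\mathcal E_j}\beta_{ja}\nabla a(\bar z),\quad\text{where }\ \beta_{ja}\langle\nabla_ya(\bar z),\omega\rangle\ge0\ \ \forall j,a,\quad\sum_{a\in\mathcal E_j}\beta_{ja}=0\ \ \forall j\le q.\tag{3.2}$$

For smooth data and one-member families, this is $\sum_t\beta_t\nabla g_t(\bar z)$ with $\beta_t\langle\nabla_yg_t(\bar z),\omega\rangle\ge0$.

Fix a polyhedral convex cone $T\subset\mathbb R^n$. For $b\in\mathbb R^{n+m+q}$, let $\mathcal G(b)$ be the closure of $\{\pi\in\mathcal G\mid\langle A\pi,b\rangle\ne0\}$.

**Definition 3.3** A pair $(b,\tau)$ with $b\in T\times\mathbb R^{m+q}$ and $\tau>0$ is *admissible for* $\omega\in\mathbb R^m$ if

(a) $\langle A\pi,b\rangle=0$ for all $\pi\in\mathcal L$;

(b) $\langle A\pi,\hat\omega\rangle>0$ and $\langle A\pi,b-\tau\hat\omega\rangle<0$ for all $\pi\in\mathcal G(b)\cap\mathcal G_0$.

The pair $(0,1)$ is admissible for every $\omega$. Since $\mathcal G(b)\cap\mathcal G_0$ is compact, admissibility persists under small changes of $\omega$. Since $\langle A\pi,b\rangle=0$ on $\mathcal G\setminus\mathcal G(b)$, an admissible pair satisfies

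$$\operatorname{sign}\langle A\pi,b-\tau\hat\omega\rangle=-\operatorname{sign}\langle A\pi,\hat\omega\rangle\quad\text{for all }\pi\in\mathcal G_0.\tag{3.3}$$

**Proposition 3.4** *Let $\omega\in W$, and let $Z\subset\mathbb R^{n+m}$ be nonempty, compact and convex, with $0\notin Z+\Xi(\omega)+(T^\circ\times\{0\})$. Then some pair $(b,\tau)$ admissible for $\omega$ satisfies*
$$\max_{\zeta\in Z}\langle(\zeta,0_q),b-\tau\hat\omega\rangle<0.$$

*Proof* Take $\varepsilon>0$ for which the span in the definition of $V(\omega)$ equals $V(\omega)$. Put
$$\mathcal G':=\{\pi\in\mathcal G_0\mid\langle A\pi,\hat\omega\rangle\ge\varepsilon\},\qquad Q:=\{\xi\in V(\omega)\mid\langle\xi,\hat\omega\rangle\ge0\}+(T^\circ\times\{0\}).$$
Then $K':=K(\omega)+(T^\circ\times\{0\})$ equals $\operatorname{cone}A\mathcal G'+Q$. The cone $Q$ is polyhedral, and $\langle\cdot,\hat\omega\rangle\ge0$ on it. Suppose that a sequence $c_i\xi_i+\xi_i'$ converges, where $c_i\ge0$, $\xi_i\in\operatorname{co}A\mathcal G'$ and $\xi_i'\in Q$. Pairing with $\hat\omega$ shows that the $c_i$ are bounded. As $\operatorname{co}A\mathcal G'$ is compact, $K'$ is closed.

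By assumption, $K'$ misses $(-Z)\times\{0_q\}$. Strict separation gives $w\in(K')^\circ$ with $\max_{\zeta\in Z}\langle(\zeta,0),w\rangle<0$. Since $w\in Q^\circ$, we can write $w=b-\tau_0\hat\omega$, where $\tau_0\ge0$ and $b\in V(\omega)^\perp\cap(T\times\mathbb R^{m+q})$. Choose $\tau>\tau_0$ so close to $\tau_0$ that the strict inequality persists.

Let $\pi\in\mathcal L$. Its representing measure is concentrated on $\mathcal G_0$, where the function $\langle A\,\cdot,\hat\omega\rangle$ is nonnegative. This function has integral zero, so it vanishes almost everywhere. Hence $A\pi\in V(\omega)$, which proves (a).

Let $\pi\in\mathcal G(b)\cap\mathcal G_0$. If $\langle A\pi,\hat\omega\rangle<\varepsilon$, then all $\pi'\in\mathcal G$ near $\pi$ satisfy $A\pi'\in V(\omega)$, contrary to $\pi\in\mathcal G(b)$. Hence $\langle A\pi,\hat\omega\rangle\ge\varepsilon$, and $\langle A\pi,b-\tau\hat\omega\rangle<\langle A\pi,w\rangle\le0$. This proves (b). □

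The following theorem is the main step of the paper.

**Theorem 3.5** *Assume (H), let $\bar\pi\in\mathcal L$, and consider either of the following cases:*

*(I) (JCQ) holds, and $P$ is the identity of $\mathbb R^{n+m+q}$;*

*(II) (SCQ) holds, and $P(x,y,s):=(0,y,s)$.*

*Put $\mathcal M:=\{\pi\in\mathcal L\mid PA\pi=PA\bar\pi\}$. Let $Z_1,\dots,Z_d\subset\mathbb R^{n+m}$, $d\ge1$, be nonempty compact convex sets with support functions $\sigma_i$. Suppose that*

$$0\notin\sum_{i=1}^d\mu_iZ_i+\partial^c\langle\omega,\nabla_y\ell\rangle(\bar z)+\Xi(\omega)+(T^\circ\times\{0\})\tag{3.4}$$

*for all $\pi\in\mathcal M$ and all nonzero $(\mu,\omega)\in\mathbb R^d_+\times W$.*

*Then there are $c,M>0$ with the following property. For every $\hat x\in\mathbb R^n$, there are points $z_\delta=(x_\delta,y_\delta)$, indexed by a sequence $\delta\downarrow0$, such that*

$$y_\delta\in S^+(x_\delta),\qquad\|z_\delta-\bar z\|\le M\delta,\qquad\sigma_i(z_\delta-\bar z)\le-c\delta,\quad i=1,\dots,d.\tag{3.5}$$

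*In case (II), one also has $x_\delta\in\bar x+\delta^2\hat x+T$.*

*Proof* **Step 1: a compact set of multipliers.** Let $\hat z$ be as in (JCQ), with zero $x$-component in case (II). For $\pi\in\mathcal M$ we have $\alpha=\bar\alpha$ and
$$\langle\nabla\bar\ell(\bar z),\hat z\rangle=\langle\nabla\ell(\bar z),\hat z\rangle\le\sum_j\bar\alpha_jf_j'(\bar z;\hat z)+\sum_t\lambda_tg_t'(\bar z;\hat z).$$
Hence there is $R$ such that all weights of elements of $\mathcal M$ are at most $R-1$. Let $\mathcal K$ be the set of elements of $\mathcal D$ whose weights are at most $R$. It is convex, and it is compact by Lemma 2.3. The set $\mathcal M$ is a closed subset of $\mathcal K$.

**Step 2: a continuous field of directions.** Put
$$\mathcal B:=\{u=(\mu,\omega)\in\mathbb R^d_+\times\mathbb R^m\mid\|u\|\le1\},\qquad\Sigma:=\{u\in\mathcal B\mid\|u\|=1\}.$$
For $w=(w_z,w_s)\in\mathbb R^{n+m}\times\mathbb R^q$, define
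$$\psi(u,\pi,w):=\sum_i\mu_i\sigma_i(w_z)+\langle\omega,\nabla_y\ell\rangle^\circ(\bar z;w_z).$$
This function is sublinear in $w$. It is jointly continuous, because $\langle\omega,\nabla_y\ell\rangle$ depends continuously on $(\omega,\ell)$ in the Lipschitz seminorm.

Consider the compact set $\mathcal C:=\{(u,\pi)\in\Sigma\times\mathcal M\mid\omega\in W\}$. At each of its points, (3.4) and Proposition 3.4 give a pair $(b,\tau)$ that is admissible for $\omega$ and satisfies $\psi(u,\pi,b-\tau\hat\omega)<0$. Both properties persist on an open neighborhood in $\Sigma\times\mathcal K$. Cover $\mathcal C$ by finitely many such neighborhoods $O_1,\dots,O_N$, with pairs $(b_i,\tau_i)$. Add $O_0:=(\Sigma\times\mathcal K)\setminus\mathcal C$, with $(b_0,\tau_0):=(0,1)$.

Take a continuous partition of unity $(\chi_i)$ with $\operatorname{supp}\chi_i\subset O_i$, and put
$$w(u,\pi):=\sum_{i=0}^N\chi_i(u,\pi)(b_i-\tau_i\hat\omega).$$
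By sublinearity and compactness, there is $c>0$ such that

$$\psi(u,\pi,w(u,\pi))+c\sum_i\mu_i<0\quad\text{on }\mathcal C.\tag{3.6}$$

Extend $w$ to $\mathcal B\times\mathcal K$ by positive homogeneity in $u$. The extension is continuous and takes values in $T\times\mathbb R^{m+q}$. Put $M:=1+\max\|w\|$. By Definition 3.3(a) and the definition of $\mathcal L$,

$$\langle A\pi^0,w(u,\pi)\rangle=0\quad\text{for all }\pi^0\in\mathcal L.\tag{3.7}$$

**Step 3: a fixed point.** Fix $\hat x$. For small $\delta>0$, let $\mathcal K_\delta:=\{\pi\in\mathcal K\mid\alpha_j\ge\delta^2,\ j=1,\dots,q\}$. To each $(u,\pi)\in\mathcal B\times\mathcal K_\delta$ we associate the point

$$(z,s):=(\bar z,0)+\delta w(u,\pi)-\delta^{3/2}PA(\pi-\bar\pi)+\delta^2(\hat x,0,0),\tag{3.8}$$

which satisfies $z\in\operatorname{int}U$ and $\|z-\bar z\|\le M\delta$. We also associate a vector and a linear functional:
$$\varrho:=\frac1\delta\Big(\big(\sigma_i(z-\bar z)+c\delta\big)_{i=1}^d,\ \nabla_y\ell(z)\Big),\qquad J(\pi'):=\ell'(z)+\langle\alpha',s\rangle.$$
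By (2.2), uniformly in $(u,\pi)$ and for every $\pi'\in\mathbb R^{q+r}\times\mathcal X$,

$$J(\pi')=\ell'(\bar z)+\delta\langle A\pi',w(u,\pi)\rangle-\delta^{3/2}\langle A\pi',PA(\pi-\bar\pi)\rangle+O(\delta^2\|\ell'\|).\tag{3.9}$$

The multifunction
$$(u,\pi)\mapsto\operatorname*{argmax}_{u'\in\mathcal B}\langle u',\varrho\rangle\times\operatorname*{argmax}_{\pi'\in\mathcal K_\delta}J(\pi')$$
has a closed graph and nonempty convex values. Lemma 2.4 gives a fixed point $(u_\delta,\pi_\delta)$. Denote the associated objects by $z_\delta,\varrho_\delta,J_\delta$, and put $w_\delta:=w(u_\delta,\pi_\delta)$.

The maximality of $u_\delta$ gives $\langle u_\delta,\varrho_\delta\rangle\ge0$. If $\|u_\delta\|<1$, the maximum over $\mathcal B$ must be zero. Therefore

$$\|u_\delta\|<1\ \Longrightarrow\ \nabla_y\ell_\delta(z_\delta)=0\ \text{ and }\ \sigma_i(z_\delta-\bar z)\le-c\delta\ \ \forall i.\tag{3.10}$$

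Let $\mathfrak m_\delta$ be a representing measure of $\pi_\delta$. The maximization over $\mathcal K_\delta$ splits into $q+r$ independent problems. Hence, for each $j$:

(M1) On $\mathcal G_j$, the measure $\mathfrak m_\delta$ is concentrated on the maximizers of $J_\delta$ over $\mathcal G_j$.

(M2) If $\max_{\mathcal G_j}J_\delta>0$, the $j$th weight equals $R$. If $\max_{\mathcal G_j}J_\delta<0$, it equals $\delta^2$ for $j\le q$ and $0$ for $j>q$.

Choose a sequence $\delta\downarrow0$ along which $(u_\delta,\pi_\delta)\to(u^*,\pi^*)\in\mathcal B\times\mathcal K$. Then $w_\delta\to w^*:=w(u^*,\pi^*)$ and $(z_\delta-\bar z)/\delta\to w_z^*$. We have $u^*\ne0$, since otherwise $w^*=0$, while (3.10) gives $\sigma_1(w_z^*)\le-c$. From now on, $\delta$ is a sufficiently small member of this sequence.

**Step 4: the key estimate.** Let $I$ be the set of indices $i$ with $(u^*/\|u^*\|,\pi^*)\in\operatorname{supp}\chi_i$. Only these indices contribute to $w^*$ and $w_\delta$. Thus $w_\delta=b_\delta-\tau_\delta\hat\omega_\delta$, where the $b_\delta$ are bounded and lie in $\operatorname{span}\{b_i\mid i\in I\}$, and $\min_i\tau_i\le\tau_\delta\le\max_i\tau_i$.

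The pairs with $i\in I$ are admissible for $\omega^*/\|u^*\|$. So (3.3) gives

$$\operatorname{sign}\langle A\pi',w^*\rangle=-\operatorname{sign}\langle A\pi',\hat\omega^*\rangle\quad\text{for all }\pi'\in\mathcal G_0.\tag{3.11}$$

Consider the compact set $\mathcal G^*:=\bigcup_{i\in I}\mathcal G(b_i)$. By Definition 3.3(b) and (3.11), we have $\langle A\pi',w^*\rangle<0$ on $\mathcal G^*\cap\mathcal G_0$.

We claim that $J_\delta<0$ on $\mathcal G^*$. Otherwise, along a subsequence, there are $\pi'_\delta\to\pi'$ in $\mathcal G^*$ with $J_\delta(\pi'_\delta)\ge0$. Since $\ell'_\delta(\bar z)\le0$, formula (3.9) yields $\ell'(\bar z)=0$ and $\langle A\pi',w^*\rangle\ge0$. This is a contradiction.

The claim, (M1) and (M2) give $\mathfrak m_\delta(\mathcal G^*)\le q\delta^2$. The function $\langle A\,\cdot,b_\delta\rangle$ vanishes on $\mathcal G\setminus\mathcal G^*$, so $\langle A\pi_\delta,b_\delta\rangle=O(\delta^2)$. Consequently,

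$$\langle A\pi_\delta,w_\delta\rangle=-\delta\tau_\delta\theta_\delta+O(\delta^2),\qquad\text{where }\ \theta_\delta:=\frac{\langle\omega_\delta,\nabla_y\ell_\delta(\bar z)\rangle}{\delta}.\tag{3.12}$$

Let $\pi^+$ be the sum of one fixed element from each of the sets $\mathcal G_j\cap\mathcal G_0$, $j=1,\dots,q$. Then $J_\delta(\pi^+)=O(\delta)$. For any $\pi^0\in\mathcal M$, the point $\pi^0+\delta^2\pi^+$ belongs to $\mathcal K_\delta$. Hence
$$J_\delta(\pi_\delta-\pi^0)\ge\delta^2J_\delta(\pi^+)=O(\delta^3).$$
Expand the left-hand side by (3.9). Use (3.7), (3.12), the equality $PA\pi^0=PA\bar\pi$ and the fact that $P$ is an orthogonal projection. After division by $\delta^2$, we obtain

$$\tau_\delta\theta_\delta+\frac{|\ell_\delta(\bar z)|}{\delta^2}+\frac{\|PA(\pi_\delta-\bar\pi)\|^2}{\sqrt\delta}\le C_0\big(\|\ell_\delta-\ell^0\|+\delta\big)\quad\text{for all }\pi^0\in\mathcal M,\tag{3.13}$$

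with $C_0$ independent of $\delta$ and $\pi^0$.

**Step 5: identification of the limit.** We have

$$0\le\langle u_\delta,\varrho_\delta\rangle=\theta_\delta+\Psi_\delta,\tag{3.14}$$

where
$$\Psi_\delta:=\sum_i\mu_{\delta,i}\Big(\frac{\sigma_i(z_\delta-\bar z)}\delta+c\Big)+\frac{\langle\omega_\delta,\nabla_y\ell_\delta(z_\delta)-\nabla_y\ell_\delta(\bar z)\rangle}\delta.$$
The numbers $\Psi_\delta$ are bounded, so $\theta_\delta$ is bounded below. Now (3.13) with $\pi^0=\bar\pi$ gives $\ell^*(\bar z)=0$ and $PA\pi^*=PA\bar\pi$. The latter equality includes $\nabla_y\ell^*(\bar z)=0$. Thus $\pi^*\in\mathcal M$.

In particular, all weights of $\pi_\delta$ are smaller than $R$, and (M2) gives

$$J_\delta\le0\quad\text{on }\mathcal G.\tag{3.15}$$

For $\pi'\in\mathcal G_0$, divide (3.15) by $\delta$ and pass to the limit to get $\langle A\pi',w^*\rangle\le0$. By (3.11), $\omega^*\in W$.

We may now use (3.13) again, this time with $\pi^0=\pi^*$. It gives $\limsup\theta_\delta\le0$. Moreover, $\langle\omega_\delta,\nabla_y\ell_\delta\rangle\to\langle\omega^*,\nabla_y\ell^*\rangle$ in the Lipschitz seminorm, so (2.1) yields
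$$\limsup\Psi_\delta\le\psi(u^*,\pi^*,w^*)+c\sum_i\mu_i^*.$$
If $\|u^*\|=1$, then $(u^*,\pi^*)\in\mathcal C$, and the right-hand side is negative by (3.6). This contradicts (3.14). Hence $\|u^*\|<1$, and the conclusions of (3.10) hold for small $\delta$.

**Step 6: lower-level optimality.** We have $\max_{\mathcal G_{q+t}}J_\delta=g_t(z_\delta)$. So (3.15) and (M2) give $g_t(z_\delta)\le0$ and $\lambda_{\delta,t}g_t(z_\delta)=0$. The function
$$H:=\sum_j\alpha_{\delta,j}(f_j-f_j(\bar z))+\sum_t\lambda_{\delta,t}g_t$$
satisfies $H\ge\ell_\delta$ on $U$, and $H(z_\delta)=\ell_\delta(z_\delta)$ by (M1). Since $\nabla_y\ell_\delta(z_\delta)=0$, the convex function $H(x_\delta,\cdot)$ has nonnegative directional derivatives at $y_\delta$. It therefore attains its global minimum there.

Hence $y_\delta$ minimizes $\sum_j\alpha_{\delta,j}f_j(x_\delta,\cdot)$ over $C_{x_\delta}$. As $\alpha_{\delta,j}\ge\delta^2>0$, we get $y_\delta\in S^+(x_\delta)$, which completes (3.5). The last assertion follows from (3.8). □

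## 4 Optimality conditions for multiobjective bilevel optimization

We begin with the FJ rule.

**Theorem 4.1** *Let $\bar z\in locS(P)$ or, more generally, $\bar z\in locS^+(P)$. Assume (H) and (JCQ), and fix any generating families. Then, for every $(\bar\alpha,\bar\lambda,\bar\ell)\in\mathcal L$, there exist $(\bar\alpha,\lambda,\ell)\in\mathcal L$ with $\nabla_x\ell(\bar z)=\nabla_x\bar\ell(\bar z)$ and*

$$\nu\in\mathbb R^p_+,\qquad\eta\in\mathbb R^l_+,\qquad\omega\in W,\qquad(\nu,\eta,\omega)\ne0,$$

*such that*

$$0\in\sum_{i=1}^p\nu_i\partial^cF_i(\bar z)+\sum_{k=1}^l\eta_k\big(\partial^cG_k(\bar x)\times\{0\}\big)+\partial^c\langle\omega,\nabla_y\ell\rangle(\bar z)+\Xi(\omega),\tag{4.1}$$

$$\eta_kG_k(\bar x)=0,\qquad k=1,\dots,l.\tag{4.2}$$

*Proof* Suppose not. Then (3.4) holds in case (I) with $T=\mathbb R^n$, where the sets $Z_i$ are the $\partial^cF_i(\bar z)$ and, for the active $k$, the $\partial^cG_k(\bar x)\times\{0\}$. Apply Theorem 3.5 with $\hat x=0$. By (2.1) and (3.5),
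$$F_i(z_\delta)\le F_i(\bar z)-c\delta+o(\delta)\ \ \text{for all }i,\qquad G_k(x_\delta)\le-c\delta+o(\delta)\ \ \text{for active }k.$$
The remaining upper-level constraints hold by continuity. Since $y_\delta\in S^+(x_\delta)$ and $z_\delta\to\bar z$, this contradicts $\bar z\in locS^+(P)$. □

**Remark 4.2** (i) In Step 5 above, the weights of $\pi_\delta$ converge to those of an element of $\mathcal M$. If $\|\bar\alpha\|=1$, dividing them by $\|\alpha_\delta\|$ gives feasible points of (RP). So it suffices to assume that $(\bar z,\bar\alpha,\lambda)$ is a local weak Pareto solution of (RP) for each $\lambda$ occurring in $\mathcal M$. When there is only one such $\lambda$, this is the optimality hypothesis of Chuong (2020, Theorem 4.3).

(ii) Condition (JCQ) cannot be omitted. Take $F_1=x$, $f_1=y^2$ and $g_{1,2}=x^2\pm y$, with one-member families. Then $C=\{0\}$, $W=\{0\}$ and $\Xi(0)=\{0\}\times\mathbb R$. Thus (4.1) forces $(\nu,\omega)=0$.

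(iii) The rule gives no information if $\Xi(0)$ is the whole space, as may happen with the families from the proof of Lemma 2.2. Families adapted to the data are therefore preferable. For example, let $h_j=\phi_j+\vartheta_j\circ\Phi_j$, where $\phi_j,\Phi_j$ are $C^{1,1}$ and $\vartheta_j$ is finite and convex. Using supporting affine functions of $\vartheta_j$, one gets
$$\Xi(\omega)\subset\sum_j\operatorname{range}\nabla\Phi_j(\bar z)^\top+\sum_{j>q}\mathbb R\nabla\phi_j(\bar z).$$

The next example has nonpolyhedral kinks and violates (1.2). It also shows why the Lagrangian cannot be prescribed.

**Example 4.3** Let $x\in\mathbb R$ and $y=(y_0,y')\in\mathbb R\times\mathbb R^2$, and let $e\in\mathbb R^2$ be a unit vector. Consider $\bar z=0$, a single smooth upper-level objective $F$, no constraints, and
$$f_{1,2}(x,y):=\tfrac12\|y\|^2+\|y'\mp xy_0e\|.$$
Then $S(x)=\{0\}$ for all $x$. Near $(\bar z,0)$, points of $\operatorname{gph}\partial_yf_{1,2}$ satisfy $y'=\pm xy_0e$. So both sets $\partial^2_yf_j(\bar z,0)(0)$ contain the subspace $E:=\{0\}\times\{0\}\times\mathbb R^2$, and (1.2) fails.

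Use the families $\{\frac12\|y\|^2+\langle\theta,y'\mp xy_0e\rangle\mid\|\theta\|=1\}$. Then $W=\mathbb R\times\{0\}$ and $\Xi(\omega)=E$. For $\bar\alpha=(1,1)$, the Lagrangians are $\ell=\|y\|^2+2\vartheta xy_0$ with $|\vartheta|\le1$. Inclusion (4.1) reads
$$\nu\nabla_xF(0)+2\vartheta\omega_0=0,\qquad\nu\nabla_{y_0}F(0)+2\omega_0=0.$$
For $F=x$, only $(\nu,\omega)=0$ solves this system, so Theorem 4.1 shows that $\bar z$ is not optimal. For $F=y_0$, the point $\bar z$ is optimal, and a nonzero solution exists only for $\vartheta=0$.

The multiplier $\lambda$ cannot be prescribed either. Take $F=y_0$, $f_1=\frac12y_0^2+y_1$ and $g_{1,2}=\pm xy_0-y_1$, with $y\in\mathbb R^2$ and $\bar\alpha=1$. Again $S(x)=\{0\}$ and $W=\mathbb R\times\{0\}$, and every $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ is a multiplier. Now (4.1) gives $(\lambda_1-\lambda_2)\omega_0=0$ and $\nu+\omega_0=0$. This forces $\lambda=(\frac12,\frac12)$.

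We next express the rule through second-order subdifferentials. The nondegeneracy assumed below concerns each function separately.

**Corollary 4.4** *Let $\bar z\in locS^+(P)$, let (JCQ) hold, and let each $f_j$ and each active $g_t$ have a nondegenerate generating family. Suppose that (1.1) is solvable for some $(\alpha,\bar\lambda)\ge0$. Then there are $\lambda\ge0$, subgradients satisfying (1.1), multipliers $\nu,\eta,\beta\ge0$ and $\omega\in\mathbb R^m$ such that:*

*(i) $\|(\nu,\eta,\omega)\|=1$, and (4.2) holds;*

*(ii) inclusion (1.3) holds with $\gamma=1$ and with $\partial^cF_i,\partial^cG_k$ in place of $\partial F_i,\partial G_k$;*

*(iii) for all $j$ and all active $t$,*
$$\langle v^j,\omega\rangle\ge0,\quad\alpha_j\langle v^j,\omega\rangle=0,\qquad\langle u^t,\omega\rangle\ge0,\quad\lambda_t\langle u^t,\omega\rangle=0,$$
*and $\partial(-g_t)(\bar z)$ can be omitted from (1.3) whenever $\langle u^t,\omega\rangle>0$.*

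For inactive constraints we take $\lambda_t=\beta_t=0$. With this convention, (i) and (iii) imply conditions (4.9)–(4.13) of Chuong (2020). If $F_i$ and $G_k$ are $C^1$ or weakly convex, the replacement in (ii) changes nothing.

*Proof* Apply Theorem 4.1 and normalize $(\nu,\eta,\omega)$. Write the element of $\Xi(\omega)$ in (4.1) as in (3.2). Write $\ell=\sum_jc_ja_j$, where $(c_j)=(\alpha,\lambda)$ and $a_j\in\operatorname{co}\mathcal E_j$.

The function $\rho$ of Lemma 2.5 is nonnegative on each $\mathcal E_j$, and $\rho(\ell)=0$. Hence $c_j\rho(a_j)=0$ for all $j$. Let $a_j'$ be a vertex of $\operatorname{co}\mathcal E_j$ that minimizes $\rho$. If $c_j=0$, reset $a_j:=a_j'$. Then $\rho(a_j)=\rho(a_j')$ in all cases. Take the vectors $\nabla_ya_j(\bar z)$ as the subgradients $v^j$ and $u^t$. They satisfy (1.1) and the displayed relations in (iii).

Put $\tilde\beta_j:=\sum_{a\in\mathcal E_j}\beta_{ja}$, which is zero for $j\le q$. Subtract $\tilde\beta_j$ from the coefficient of $a_j'$, and apply Lemma 2.5 with $c_j\omega$ in place of $\omega$. This is allowed because $c_j\rho(a'_j)=0$. We get
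$$\nabla\langle c_j\omega,\nabla_ya_j\rangle(\bar z)+\sum_{a\in\mathcal E_j}\beta_{ja}\nabla a(\bar z)\in\partial^2_yh_j(\bar z,\nabla_ya_j(\bar z))(c_j\omega)+\tilde\beta_j\nabla a_j'(\bar z).$$

By injectivity, some direction $w$ satisfies $\langle\nabla a_j'(\bar z)-\nabla a(\bar z),w\rangle>0$ for all other $a\in\mathcal E_j$. So $h_j-h_j(\bar z)=a_j'$ on an open set with $\bar z$ in its closure. It follows that $\nabla a'_j(\bar z)\in\partial h_j(\bar z)$ and $-\nabla a'_j(\bar z)\in\partial(-h_j)(\bar z)$.

Summing over $j$ gives (ii), with $\beta_t:=|\tilde\beta_{q+t}|$. Finally, if $\langle u^t,\omega\rangle>0$, then $\rho>0$ on $\mathcal E_{q+t}$, and (3.2) gives $\tilde\beta_{q+t}\ge0$. □

Corollary 4.4 does not extend to all weakly convex data, even under (1.2).

**Example 4.5** For small $y\in\mathbb R^2\setminus\{0\}$, put $L:=(\log(1/\|y\|))^{1/4}$ and
$$\phi(y):=\tfrac12y_1^2+\tfrac12(y_1+Ly_2)^2,\qquad\phi(0):=0.$$
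We have $\nabla L=O(L^{-3}/\|y\|)$ and $\nabla^2L=O(L^{-3}/\|y\|^2)$. Thus $\phi$ is $C^1$, $\nabla\phi(0)=0$, and, as $y\to0$,
$$\nabla^2\phi(y)=\begin{pmatrix}2&L\\L&L^2\end{pmatrix}+O(L^{-2}),\qquad\nabla^2\phi(y)^{-1}\to\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
The Hessian is uniformly positive definite on a punctured ball, so $\phi$ is strongly convex on a small closed ball $B$. Extend it to a finite convex function by $\inf_{y'\in B}\{\phi(y')+\kappa\|y-y'\|\}$, with $\kappa$ large.

Near the origin, $\nabla\phi$ is a homeomorphism. Its inverse is $C^1$ away from the origin, and the derivative of the inverse converges. So the inverse is $C^1$, with derivative $\operatorname{diag}(1,0)$ at the origin.

Now let $\bar z=0$ and
$$F:=2y_1-x,\qquad f_1:=\phi(y)+y_2-xy_1,\qquad g_1:=-y_2.$$
Conditions (H), (SCQ) and (1.2) hold, the last because $g_1$ is linear. For small $x$ we have $S(x)=\{(x/2,0)\}$, so $\bar z\in locS(P)$. For $\alpha=1$, the only multiplier is $\lambda=1$. The description of $(\nabla\phi)^{-1}$ gives
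$$\partial^2_yf_1(\bar z,(0,1))(\omega)=\begin{cases}\{(-\omega_1,\omega_1)\}\times\mathbb R&\text{if }\omega_2=0,\\\emptyset&\text{otherwise.}\end{cases}$$
Hence (1.3) with $\gamma=1$ requires $\omega_2=0$, $-\nu-\omega_1=0$ and $2\nu+\omega_1=0$. That is, $(\nu,\omega)=0$.

We finish with the KKT rule.

**Theorem 4.6** *Let $\bar z\in locS^+(P)$, and assume (H) and (SCQ). Suppose that the active $G_k$ are $C^{1,1}$ near $\bar x$ and that some $\hat x$ satisfies $\langle\nabla G_k(\bar x),\hat x\rangle<0$ for all of them. Let $(\bar\alpha,\bar\lambda,\bar\ell)\in\mathcal L$ with $\sum_j\bar\alpha_j=1$.*

*Then (4.1) and (4.2) hold for some $(\bar\alpha,\lambda,\ell)\in\mathcal L$, $\nu\ge0$, $\eta\ge0$ and $\omega\in W$ with $(\nu,\omega)\ne0$. One can take $\nu\ne0$ under either of the following conditions:*

*(a) $\langle\zeta,(0,\omega)\rangle>0$ for all $(\bar\alpha,\lambda,\ell)\in\mathcal L$, $\omega\in W\setminus\{0\}$ and $\zeta\in\partial^c\langle\omega,\nabla_y\ell\rangle(\bar z)$;*

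*(b) there is $\kappa>0$ such that $f_j(x,\cdot)-\frac\kappa2\|\cdot\|^2$ is convex for all $j$ and all $x$ near $\bar x$.*

*In case (b), one can also require $\|\omega\|\le(L_F/\kappa)\sum_i\nu_i$, where $L_F$ is a common Lipschitz constant of the $F_i$ near $\bar z$.*

*Proof* Let $T:=\{w\in\mathbb R^n\mid\langle\nabla G_k(\bar x),w\rangle\le0\text{ for active }k\}$. Its polar is generated by the active gradients. If the first assertion fails, then (3.4) holds in case (II) with $Z_i=\partial^cF_i(\bar z)$.

Let $M$ be given by Theorem 3.5, and let $L_G$ be a Lipschitz constant of the active $\nabla G_k$. Since $M$ does not depend on $\hat x$, we may scale $\hat x$ so that $\langle\nabla G_k(\bar x),\hat x\rangle<-L_GM^2$ for the active $k$. For these $k$, the points of Theorem 3.5 satisfy
$$G_k(x_\delta)\le\langle\nabla G_k(\bar x),x_\delta-\bar x\rangle+L_GM^2\delta^2\le\delta^2\big(\langle\nabla G_k(\bar x),\hat x\rangle+L_GM^2\big)<0.$$
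As in the proof of Theorem 4.1, this contradicts $\bar z\in locS^+(P)$.

Assume (a). If $\nu=0$, then $\omega\ne0$. Pairing (4.1) with $(0,\omega)$ and using (3.1) contradicts (a).

Assume (b). Introduce an additional upper-level variable $v\in\mathbb R^m$, and put
$$\tilde f_j:=f_j-\langle v,y-\bar y\rangle,\qquad\tilde F_i:=F_i+(L_F/\kappa)\|v\|.$$
Let $(x,v,y)$ be close to $(\bar x,0,\bar y)$. Suppose that $y$ minimizes $\sum_j\alpha_j\tilde f_j(x,v,\cdot)$ over $C_x$, where the weights are positive and sum to one. By strong convexity, $\sum_j\alpha_jf_j(x,\cdot)$ has a minimizer $y'$ over $C_x$, and $\|y'-y\|\le\|v\|/\kappa$. Hence $y'\in S^+(x)$ and $F_i(x,y')\le\tilde F_i(x,v,y)$. It follows that $(\bar x,0,\bar y)$ belongs to $locS^+$ for the enlarged problem.

Subtract $\langle v,y-\bar y\rangle$ from the members of $\mathcal E_1,\dots,\mathcal E_q$. This term and its gradient vanish at the reference point. So $W$ is unchanged, $\Xi(\omega)$ only acquires a zero $v$-component, and the Lagrangians with weights $\bar\alpha$ become $\ell-\langle v,y-\bar y\rangle$.

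Apply the first assertion to the enlarged problem. The $(x,y)$-components of the resulting inclusion give (4.1), and its $v$-component gives $\|\omega\|\le(L_F/\kappa)\sum_i\nu_i$. Since $(\nu,\omega)\ne0$, we conclude that $\nu\ne0$. □

**Remark 4.7** For a smooth scalar lower level, (a) is the second-order sufficient condition at every multiplier, as used by Robinson (1982). He showed that the solution map need not be Lipschitz continuous even under strong convexity and the Slater condition. Theorem 4.6 applies in that situation as well. For nondegenerate families, the proof of Corollary 4.4 converts its KKT rule into (1.3), with convexified upper-level subdifferentials, $\gamma=1$ and $\nu\neq0$. Neither (1.2) nor the bilevel qualification condition of Chuong (2020, Corollary 4.7) is needed.

## References

- Chuong, T. D. (2020). Optimality conditions for nonsmooth multiobjective bilevel optimization problems. *Annals of Operations Research*, 287, 617–642.
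- Dempe, S., & Zemkoho, A. B. (2014). KKT reformulation and necessary conditions for optimality in nonsmooth bilevel optimization. *SIAM Journal on Optimization*, 24, 1639–1669.
- Geoffrion, A. M. (1968). Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, 22, 618–630.
- Gfrerer, H., & Ye, J. J. (2020). New sharp necessary optimality conditions for mathematical programs with equilibrium constraints. *Set-Valued and Variational Analysis*, 28, 395–426.
- Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3, 170–174.
- Halkin, H. (1974). Implicit functions and optimization problems without continuous differentiability of the data. *SIAM Journal on Control*, 12, 229–236.
- Harder, F. (2021). New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. Preprint.
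- Lafhim, L., & Zemkoho, A. (2023). Extension of the value function reformulation to multiobjective bilevel optimization. *Optimization Letters*, 17, 1337–1358.
- Mehlitz, P. (2020). Asymptotic stationarity and regularity for nonsmooth optimization problems. *Journal of Nonsmooth Analysis and Optimization*, 1, 6575.
- Mordukhovich, B. S. (2006). *Variational analysis and generalized differentiation. I: Basic theory*. Berlin: Springer.
- Mordukhovich, B. S., & Rockafellar, R. T. (2012). Second-order subdifferential calculus with applications to tilt stability in optimization. *SIAM Journal on Optimization*, 22, 953–986.
- Robinson, S. M. (1982). Generalized equations and their solutions, part II: Applications to nonlinear programming. *Mathematical Programming Study*, 19, 200–221.
- Rockafellar, R. T., & Wets, R. J.-B. (1998). *Variational analysis*. Berlin: Springer.
- Rudin, W. (1991). *Functional analysis* (2nd ed.). New York: McGraw-Hill.
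- Solla, M., & Royset, J. O. (2026). Optimistic bilevel optimization with composite lower-level problem. arXiv:2602.05417.
- Ye, J. J., & Zhu, Q. J. (2003). Multiobjective optimization problem with variational inequality constraints. *Mathematical Programming*, 96, 139–160.
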